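# Lossless $L_{2+}$ Induced Norm Analysis of Continuous-Time LTI Systems Using Poisson Sampling and Copositive Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $L_{2+}$ induced norm of stable finite-dimensional continuous-time LTI systems, that is, their $L_2$ gain over nonnegative inputs. Ebihara et al. bounded this norm using positive filters and copositive multipliers. Their condition is sufficient, and the convergence of the resulting bounds was left open. We add a multiplier derived from Poisson sampling and obtain a necessary and sufficient condition for a strict norm bound, without enlarging the matrix inequality. For a filter of degree $N$ with pole $-N^{2/3}$, the squared bound has an explicit error of order $N^{-2/3}$. For this hierarchy, the exponent is optimal in the worst case over a normalized class of systems. We also show that the original condition, optimized over all positive filters, is exact for every system with $m$ inputs if and only if $m\le2$.

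## I. Introduction

Nonlinearities such as rectified linear units produce only nonnegative signals. In the small-gain analysis of a loop containing them, it is therefore enough to bound the gain of the linear part over nonnegative inputs [3], [4]. This gain is called the $L_{2+}$ induced norm.

Ebihara et al. [1] bounded it by a copositive programming problem (COP) in which the multiplier acts on the output of a positive filter. For a chain of first-order filters, they proved that the bounds do not increase with the degree. The subsequent paper [2] added lower bounds, including the sharp universal inequality $\|G\|_{2+}\ge\|G\|_2/\sqrt2$. Related discrete-time bounds use lifting [4], for which [1, Remark 1] notes the lack of a continuous-time counterpart. The following questions remain; see Remarks 2 and 3 and the conclusion of [2].

- (i) Can positive filters certify every strict upper bound of the norm?
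- (ii) How accurate is the bound at a given degree, and how should the filter pole be chosen?

We answer both questions. Our starting point is that samples of a nonnegative signal taken at Poisson times are nonnegative, and that their correlations are produced by the filter chain of [1]. This gives a new multiplier and the following results.

- Theorem 1 extends [1, Theorem 1] to a necessary and sufficient condition with an explicit error bound. Corollary 1 derives convergent semidefinite programming problems (SDPs), with exponentially many linear constraints.
- Theorem 2 characterizes the pole sequences that give convergence for all systems. A fixed pole is not among them. It also determines the worst-case rate of the new hierarchy on a normalized class.
- Theorem 3 shows that the condition of [1] is asymptotically exact for strictly proper systems and for systems with at most two inputs. For an explicit three-input system, however, it has a gap that no positive filter removes.

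Several ingredients are classical. The correlation formula for Poisson sampling goes back to Shapiro and Silverman [5]. We also use the Fejér–Korovkin window [6], Pólya's inner approximation of the copositive cone as analyzed in [7], and chattering from relaxed control [8].

*Notation:* $\mathbb S^d$ is the set of real symmetric $d\times d$ matrices. We write $\ge$ for the entrywise order, $\succeq$ for the semidefinite order, $\mathrm{He}\,Y=Y+Y^*$ and $\langle Y,Z\rangle=\operatorname{trace}(YZ)$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. The imaginary unit is $j$, and $\mathbb E$ denotes expectation.

## II. Preliminaries

### A. Norms and Cones

Let $L_{2+}$ be the set of entrywise nonnegative signals in $L_2[0,\infty)$, extended by zero to negative times. The $L_{2+}$ induced norm is
$$\|G\|_{2+}:=\sup\{\|Gw\|_2:\ w\in L_{2+},\ \|w\|_2=1\}.$$

A symmetric matrix $Q$ is *copositive*, written $Q\in\mathcal{COP}$, if $\xi^TQ\xi\ge0$ for all $\xi\ge0$. A matrix $Z$ is *completely positive* if $Z=\mathbb E\,\xi\xi^T$ for a random vector $\xi\ge0$. Such matrices form a convex cone, and they satisfy $\langle Q,Z\rangle\ge0$ for $Q\in\mathcal{COP}$. The cone $\mathcal{PSD}+\mathcal{NN}\subset\mathcal{COP}$ consists of the sums of a positive semidefinite and a symmetric nonnegative matrix.

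### B. Positive Filters

As in [1], a positive filter is a system
$$G_p:\quad \dot x_p=A_px_p+B_pw,\quad x_p(0)=0,\quad z_p=\begin{bmatrix}x_p\\ w\end{bmatrix},$$
with $A_p$ Hurwitz and Metzler and $B_p\ge0$. Then $w\ge0$ implies $z_p\ge0$.

For $a>0$, the *chain* $F_{a,N}$ is the positive filter
$$u_0=w,\qquad \dot u_k=-au_k+au_{k-1}\quad(1\le k\le N),\qquad z_p=[u_N^T\ \cdots\ u_0^T]^T.$$
The transfer function from $w$ to $u_k$ is $\varphi(s)^kI$, where $\varphi(s)=a/(s+a)$. This is the filter of [1, Section V] with pole $-a$, up to a positive diagonal scaling that does not affect the bounds.

We say that $G_p$ *contains* $F_{a,N}$ if there are constant matrices $S_k$ with $u_k=S_kz_p$ for $0\le k\le N$ and all inputs. Every positive filter contains $F_{a,0}$.

## III. $L_{2+}$ Induced Norm Analysis

### A. Problem Description

Throughout, $G$ is a system
$$\dot x=Ax+Bw,\quad x(0)=0,\quad z=Cx+Dw,$$
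with $n$ states, $m$ inputs and $A$ Hurwitz. We wish to compute $\gamma_*:=\|G\|_{2+}$.

Let $X$ solve $A^TX+XA+C^TC=0$, and put
$$K(t):=(B^TX+D^TC)e^{At}B,\qquad \Psi(s):=\int_0^\infty K(t)e^{-st}dt.$$
Integrating $\frac{d}{dt}x^TXx=-|Cx|^2+2w^TB^TXx$ gives
$$\|z\|_2^2=\|Dw\|_2^2+2\int_0^\infty\!\!\int_0^\infty w(t+\tau)^TK(\tau)w(t)\,d\tau\,dt.\tag{1}$$
Equivalently, $G(j\omega)^*G(j\omega)=D^TD+\mathrm{He}\,\Psi(j\omega)$. Our error bounds involve the constants
$$\kappa:=\sup_{\operatorname{Re}s\ge0}\|s^2\Psi'(s)\|,\qquad \mu_i:=\int_0^\infty t^i\|K(t)\|\,dt\quad(i=1,2).$$
They are finite because $\Psi$ is rational, stable and strictly proper.

### B. Basic Results

Given a positive filter, set $A_a=\operatorname{diag}(A,A_p)$, $B_a=[B^T\ B_p^T]^T$ and $C_a=[C\ 0]$. For symmetric $P$ and $\Pi$, consider
$$\begin{bmatrix}\mathrm{He}(PA_a)+C_a^TC_a&PB_a+C_a^TD\\ \ast&D^TD-\gamma^2I\end{bmatrix}+\begin{bmatrix}0_{n\times n}&0\\0&\Pi\end{bmatrix}\preceq0,\tag{2}$$
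where $\Pi$ acts on $z_p$.

**Proposition 1** [1, Theorem 1]. *If (2) holds with $\gamma>0$ and $\Pi=Q\in\mathcal{COP}$, then $\gamma_*\le\gamma$.*

We denote the infimum of these $\gamma$ by $\bar\gamma(G_p)$. The frequency-domain counterpart of (2) is
$$G(j\omega)^*G(j\omega)+G_p(j\omega)^*\Pi G_p(j\omega)\preceq\gamma^2I\qquad(\omega\in\mathbb R).\tag{3}$$

**Proposition 2** (KYP lemma [9]). *Inequality (2) implies (3). If (3) holds, then (2) has a strictly feasible $P$ for the same $\Pi$ and every larger $\gamma$.*

Indeed, increasing $\gamma$ makes (3) strict on $\mathbb R\cup\{\infty\}$, and the strict KYP lemma requires no controllability.

## IV. Lossless Upper Bound Computation by Poisson Sampling

Suppose that $G_p$ contains $F_{a,N}$. Partition $R\in\mathbb S^{(N+1)m}$ into $m\times m$ blocks $R_{il}$, $0\le i,l\le N$, and define
$$R_{[k]}:=\sum_{l=0}^{N-k}R_{l+k,l},\qquad \mathcal L(R):=S_0^TR_{[0]}S_0+\mathrm{He}\sum_{k=1}^NS_0^TR_{[k]}S_k.$$
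Writing $\varphi=\varphi(j\omega)$ from now on, we have
$$G_p(j\omega)^*\mathcal L(R)G_p(j\omega)=R_{[0]}+\mathrm{He}\sum_{k=1}^NR_{[k]}\varphi^k.\tag{4}$$
We use (2) with the multiplier
$$\Pi=Q+\mathcal L(R),\qquad Q,R\in\mathcal{COP}.\tag{5}$$

Let $\hat\gamma_{a,N}$ be the infimum of $\gamma>0$ subject to (2) and (5) with $G_p=F_{a,N}$. This is a COP in $(\gamma^2,P,Q,R)$. The choice $R=0$ recovers Proposition 1, so $\hat\gamma_{a,N}\le\bar\gamma(F_{a,N})$. Our main result is the following.

**Theorem 1.**

*(i) For every positive filter containing $F_{a,N}$ and every $\gamma>0$, conditions (2) and (5) imply $\|G\|_{2+}\le\gamma$.*

*(ii) For all $a>0$ and $N\ge1$,*
$$0\le\hat\gamma_{a,N}^2-\|G\|_{2+}^2\le e(a,N):=\frac{2\kappa}{a}+\frac{\pi^2(\mu_2a^2+\mu_1a)}{(N+2)^2}.\tag{6}$$
*This remains true under the restriction $Q=0$. In particular, $e(N^{2/3},N)\le c_GN^{-2/3}$, where $c_G:=2\kappa+\pi^2(\mu_1+\mu_2)$.*

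*(iii) For $\gamma>0$, we have $\|G\|_{2+}<\gamma$ if and only if (2) holds strictly for some chain and some multiplier (5). In that case one can take $Q=0$, any $N>\big(c_G/(\gamma^2-\gamma_*^2)\big)^{3/2}$, and $a=N^{2/3}$.*

The proof rests on two lemmas. The first samples a signal at Poisson times, and the second holds a sequence between them. Let $\nu(t)$ be a Poisson counting process of rate $a$, with jump times $\tau_1<\tau_2<\cdots$, and put $\tau_0=0$.

**Lemma 1.** *If $R\in\mathcal{COP}$ and $w\in L_{2+}$, then $\int_0^\infty z_p^T\mathcal L(R)z_p\,dt\ge0$.*

*Proof of Lemma 1.* For $i\ge l$, the law of $\tau_i-\tau_l$ has Laplace transform $\varphi(s)^{i-l}$. Hence $\mathbb E\,w(t-\tau_i+\tau_l)=u_{i-l}(t)$. Shifting the integration variable gives
$$\mathbb E\int_{\mathbb R}w(t+\tau_i)^TR_{il}\,w(t+\tau_l)\,dt=\int_0^\infty w^TR_{il}u_{i-l}\,dt.$$
Fubini's theorem applies because the integral of the absolute value is at most $\|R_{il}\|\|w\|_2^2$. Summing over all blocks, we get
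$$\int_0^\infty z_p^T\mathcal L(R)z_p\,dt=\mathbb E\int_{\mathbb R}\xi(t)^TR\,\xi(t)\,dt,$$
where $\xi(t)=(w(t+\tau_i))_{i=0}^N\ge0$. ∎

Call $M\in\mathbb S^m$ *admissible* if
$$q_M(w):=\int_0^\infty w^TMw\,dt-2\int_0^\infty\!\!\int_0^\infty w(t+\tau)^TK(\tau)w(t)\,d\tau\,dt\ \ge0$$
for every nonnegative step function $w$ of bounded support. For $M_*:=\gamma_*^2I-D^TD$, equation (1) gives $q_{M_*}(w)=\gamma_*^2\|w\|_2^2-\|z\|_2^2$. Thus $M_*$ is admissible. Define
$$p_k(t):=e^{-at}\frac{(at)^k}{k!},\qquad K_k:=\int_0^\infty p_k(t)K(t)\,dt.$$
Let $T(M)\in\mathbb S^{(N+1)m}$ have diagonal blocks $M-\mathrm{He}\,K_0$ and $(i,l)$ block $-K_{i-l}$ for $i>l$.

**Lemma 2.** *If $M$ is admissible, then $T(M)\in\mathcal{COP}$. Moreover, $T(M_*)\preceq\gamma_*^2I$.*

*Proof of Lemma 2.* Given $\xi=(\xi_0,\dots,\xi_N)$, put $\xi_i=0$ for $i>N$ and $w(t)=\xi_{\nu(t)}$. Almost surely, $w$ is a step function of bounded support. Independence of increments gives
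$$\int_0^\infty\Pr\{\nu(t)=l,\ \nu(t+\tau)=l+k\}\,dt=\frac{p_k(\tau)}a.$$
Consequently,
$$a\,\mathbb E\,q_M(w)=\sum_l\xi_l^TM\xi_l-2\sum_{l,k\ge0}\xi_{l+k}^TK_k\xi_l=\xi^TT(M)\xi.$$
This is nonnegative for $\xi\ge0$. For $M=M_*$ and arbitrary $\xi$, it equals $\gamma_*^2|\xi|^2-a\,\mathbb E\|z\|_2^2$. ∎

*Proof of Theorem 1.* (i) By (3) and Parseval's identity,
$$\|z\|_2^2+\int_0^\infty z_p^TQz_p\,dt+\int_0^\infty z_p^T\mathcal L(R)z_p\,dt\le\gamma^2\|w\|_2^2.$$
For $w\in L_{2+}$, the first integral is nonnegative because $z_p\ge0$, and the second is nonnegative by Lemma 1.

(ii) The lower bound follows from (i). For the upper bound, let $\theta=\pi/(N+2)$ and
$$\chi_i=\sqrt{\tfrac{2}{N+2}}\,\sin((i+1)\theta)\quad(0\le i\le N),\qquad \chi_i=0\ \text{ otherwise}.$$
Then $\sum_i\chi_i^2=1$, and $\chi_{i-1}+\chi_{i+1}=2\chi_i\cos\theta$ for $0\le i\le N$. The numbers $c_k:=\sum_i\chi_i\chi_{i+k}$ therefore satisfy $c_0=1$, $c_1=\cos\theta$, and $c_k=0$ for $k>N$. By the triangle inequality in $\ell_2(\mathbb Z)$,
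$$0\le1-c_k=\tfrac12\sum_{i\in\mathbb Z}(\chi_i-\chi_{i+k})^2\le k^2(1-c_1)\le\tfrac12k^2\theta^2.\tag{7}$$

Put $W=\operatorname{diag}(\chi_0,\dots,\chi_N)\otimes I_m$ and $R=WT(M_*)W$. By Lemma 2, $R$ is copositive. Also, $R_{[0]}=M_*-\mathrm{He}\,K_0$ and $R_{[k]}=-c_kK_k$ for $k\ge1$. By (4), the left side of (3) with $\Pi=\mathcal L(R)$ equals
$$\gamma_*^2I+\mathrm{He}\Big(\Psi(j\omega)-\sum_{k\ge0}c_kK_k\varphi^k\Big).\tag{8}$$

Summing the exponential series gives
$$\sum_{k\ge0}K_k\zeta^k=\Psi(a(1-\zeta))\qquad(|\zeta|\le1).\tag{9}$$
Let $\sigma:=a(1-\varphi)$. For $\omega\ne0$, we have $1/\sigma=1/(j\omega)+1/a$. On the segment joining $1/(j\omega)$ to $1/\sigma$, the derivative of $\lambda\mapsto\Psi(1/\lambda)$ has norm at most $\kappa$. Hence
$$\|\Psi(j\omega)-\Psi(\sigma)\|\le\kappa/a,\tag{10}$$
which also holds at $\omega=0$.

Next, $\sum_kk^2p_k(t)=a^2t^2+at$. Thus (7) and (9) give
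$$\Big\|\Psi(\sigma)-\sum_kc_kK_k\varphi^k\Big\|\le\frac{\theta^2}2\sum_kk^2\|K_k\|\le\frac{\theta^2}2(\mu_2a^2+\mu_1a).$$
It follows that (8) is at most $(\gamma_*^2+e(a,N))I$. Proposition 2 yields (6).

(iii) If (2) is strict, it holds for a smaller $\gamma$, and (i) applies. Conversely, the stated $N$ gives $\gamma_*^2+e(a,N)<\gamma^2$. The multiplier just constructed then makes (2) strictly feasible by Proposition 2. ∎

**Remark 1.** The error $e(a,N)$ does not involve $\gamma_*$. A single COP therefore encloses $\gamma_*^2$ in an interval whose length is known in advance. With $Q=0$, this COP has a matrix inequality and a copositive variable of the same sizes as in [1].

## V. Choice of Filters and Cones

### A. The Filter Pole and the Worst-Case Rate

Estimate (6) suggests that $a$ should grow, but more slowly than $N$. Both requirements are necessary.

**Theorem 2.**

*(i) Let $a_N>0$. Then $\hat\gamma_{a_N,N}\to\|G\|_{2+}$ for every $G$ if and only if $a_N\to\infty$ and $a_N/N\to0$. Otherwise convergence fails for a second-order single-input system.*

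*(ii) Let $\mathcal G$ be the class of two-input systems with $\kappa,\mu_1,\mu_2\le1$. There is an absolute constant $c>0$ such that, for all $N\ge1$,*
$$cN^{-2/3}\le\sup_{G\in\mathcal G}\ \inf_{a>0}\big(\hat\gamma_{a,N}^2-\|G\|_{2+}^2\big)\le22N^{-2/3}.$$

The next lemma shows that, outside a certain frequency band, the multipliers make almost no use of nonnegativity.

**Lemma 3.** *Let $N\ge1$, $0<\delta\le1/3$ and $\omega>0$. If $\omega\le\delta a/N$ or $\omega\ge a/\delta$, then every column $G_r$ of $G$ satisfies*
$$\hat\gamma_{a,N}^2\ge|G_r(j\omega)|^2/(1+16\delta).$$

*Proof of Lemma 3.* Define matrices of order $N+1$ by
$$Z_{il}=16\delta+\operatorname{Re}(\bar\varphi^{\,i}\varphi^l),\qquad Z'_{il}=16\delta+\operatorname{Re}\varphi^{|i-l|}.$$
Take the $(r,r)$ entry of (3) at $\omega$, and add $16\delta$ times the same entry at frequency zero. This gives
$$|G_r(j\omega)|^2+\langle Q^r,Z\rangle+\langle R^r,Z'\rangle\le(1+16\delta)\gamma^2.$$
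Here $Q^r$ and $R^r$ are the copositive principal submatrices belonging to input $r$, with $Q^r$ ordered as $u_0,\dots,u_N$. It suffices to show that $Z$ and $Z'$ are completely positive.

*Case $\omega\le\delta a/N$.* The arguments of $\varphi^0,\dots,\varphi^N$ lie in $[-\delta,0]$. The vectors $(\operatorname{Re}\varphi^i)_i$ and $(-\operatorname{Im}\varphi^i)_i$ are thus nonnegative, which settles $Z$.

For $Z'$, use $\operatorname{Re}\varphi^{|i-l|}=\mathbb E\cos(\omega\tau_i-\omega\tau_l)$. On the event $\omega\tau_N\le\pi/2$, the cosine matrix is completely positive, since all $\cos\omega\tau_i$ and $\sin\omega\tau_i$ are nonnegative. The complementary event has probability at most $2\delta/\pi$ by Markov's inequality. On it we use the completely positive matrix with entries
$$2+\cos(\omega\tau_i-\omega\tau_l)=\frac1\pi\int_0^{2\pi}\big(1+\cos(t+\omega\tau_i)\big)\big(1+\cos(t+\omega\tau_l)\big)\,dt.$$
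The added constant has expectation at most $4\delta/\pi\le16\delta$, which settles $Z'$.

*Case $\omega\ge a/\delta$.* Now $|\varphi|\le\delta$. Let $\epsilon_k,\epsilon'_k$ $(k\in\mathbb Z)$ be independent mean-zero variables with values $-\sqrt\delta$ and $1/\sqrt\delta$. They have variance one. Put
$$\xi_i=4\sqrt\delta+\epsilon_0\operatorname{Re}\varphi^i+\epsilon_0'\operatorname{Im}\varphi^i,$$
$$\xi'_i=4\sqrt\delta+\sqrt{1-|\varphi|^2}\sum_{k\ge0}\big(\epsilon_{i-k}\operatorname{Re}\varphi^k+\epsilon'_{i-k}\operatorname{Im}\varphi^k\big).$$
Both are at least $4\sqrt\delta-\sqrt\delta-2\sqrt\delta/(1-\delta)\ge0$. Their second-moment matrices are $Z$ and $Z'$, respectively. ∎

*Proof of Theorem 2.* Sufficiency in (i) and the upper bound in (ii) follow from (6).

For the converses, let $G_0(s)=2s/(s+1)^2$. On the imaginary axis, $|G_0|$ attains its maximum $1$ only at $\pm j$ and vanishes at infinity. Nonnegative signals satisfy $\int w(t)w(t+\pi)\,dt\ge0$. Hence, for small $\varepsilon>0$,
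$$\|G_0\|_{2+}^2\le\sup_\omega\big(|G_0(j\omega)|^2+\varepsilon\cos\pi\omega\big)<1.$$
Fix $\delta\in(0,1/3]$ such that $\Delta:=(1+16\delta)^{-1}-\|G_0\|_{2+}^2>0$. Note that time scaling preserves the $L_{2+}$ induced norm.

(i) If $a_N\le\bar a$ along a subsequence, take $\omega=\bar a/\delta$. If $a_N/N\ge b>0$ along a subsequence, take $\omega=\delta b$. By Lemma 3, the squared bound for $G_0(s/\omega)$ has error at least $\Delta$ along that subsequence.

(ii) Put $\omega_1=N^{2/3}/\delta$, $\omega_2=\delta N^{-1/3}$ and
$$G(s)=\sqrt\beta\,N^{-1/3}\operatorname{diag}\big(G_0(s/\omega_1),\,G_0(s/\omega_2)\big).$$
Replacing $s$ by $s/\omega$ multiplies $\kappa$ by $\omega$ and $\mu_i$ by $\omega^{-i}$. Therefore
$$\kappa(G)\le\beta\kappa(G_0)/\delta,\qquad \mu_i(G)\le2\beta\mu_i(G_0)/\delta^2.$$
Thus $G\in\mathcal G$ for a small $\beta>0$ independent of $N$. Lemma 3 applies at $\omega_1$ if $a\le N^{2/3}$, and at $\omega_2$ otherwise. In both cases the error is at least $\beta\Delta N^{-2/3}$. ∎

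### B. A Convergent Sequence of SDPs

The SDPs of [1], [2] replace $\mathcal{COP}$ by $\mathcal{PSD}+\mathcal{NN}$. This replacement can prevent convergence even with one input.

**Proposition 3.** *There are a single-input system $G$ and $\varepsilon>0$ such that, for every positive filter, (2) and (5) with $Q,R\in\mathcal{PSD}+\mathcal{NN}$ imply $\gamma^2\ge\gamma_*^2+\varepsilon$.*

*Proof of Proposition 3.* The Horn matrix $H\in\mathbb S^5$ has $H_{il}=-1$ if $i-l\equiv\pm1\pmod5$, and $H_{il}=1$ otherwise. It is copositive [10]. Put
$$\psi_0(\omega)=\sum_{i,l}H_{il}\cos\big(2\pi(i-l)\omega/5\big).$$
Applying $H$ to the samples $w(t+2\pi i/5)$ and integrating shows that $\int\psi_0|\hat w|^2d\omega\ge0$ for $w\in L_{2+}$. Here $\hat w$ is the Fourier transform. On the other hand, $\psi_0(0)+\psi_0(1)=10-5\sqrt5<0$.

Choose an even continuous majorant of $\psi_0$ that equals $\psi_0$ on $[-1,1]$ and is constant for large $|\omega|$. By the Weierstrass theorem, it can be approximated uniformly from above by polynomials in $1/(1+\omega^2)$. We obtain a bounded even rational function $\psi\ge\psi_0$ with $\psi(0)+\psi(1)<0$. Take $b>\sup\psi$, and let $G$ be a stable spectral factor of $b-\psi$. Then $\gamma_*^2\le b$.

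Adding (3) at frequencies $0$ and $1$ gives
$$2\gamma^2\ge2b-\psi(0)-\psi(1)+\langle Q,Z\rangle+\langle R,Z'\rangle,$$
where now
$$Z=G_p(0)G_p(0)^T+\operatorname{Re}\big(G_p(j)G_p(j)^*\big),\qquad Z'_{il}=1+\mathbb E\cos(\tau_i-\tau_l).$$
Positivity of the filter gives $|G_p(j)|\le G_p(0)$ entrywise. Both matrices are therefore positive semidefinite and nonnegative, so both inner products are nonnegative. Take $\varepsilon=-(\psi(0)+\psi(1))/2$. ∎

Pólya's cones restore convergence. Let $d=(N+1)m$, and for an integer $\ell>d$ define
$$\mathcal P_\ell:=\Big\{Y\in\mathbb S^d:\ y^TYy\ge\sum_iy_iY_{ii}\ \text{ for all }y\in\mathbb Z_{\ge0}^d\text{ with }\sum_iy_i=\ell\Big\}.$$
Let $\tilde\gamma$ be the infimum of $\gamma>0$ subject to (2), with $G_p=F_{a,N}$, $\Pi=\mathcal L(WYW)$ and $Y\in\mathcal P_\ell$. Since $\mathcal P_\ell$ is polyhedral, this is an SDP.

**Corollary 1.** *We have*
$$\gamma_*^2\le\tilde\gamma^2\le\frac{\ell}{\ell-d}\,\gamma_*^2+e(a,N).$$
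*For $a=N^{2/3}$ and $\ell=(N+1)d$, this gives $\tilde\gamma^2-\gamma_*^2\le c_GN^{-2/3}+\gamma_*^2/N$.*

*Proof of Corollary 1.* We follow the argument of [7]. If $y$ is multinomial with $\ell$ trials and probability vector $\xi$, then
$$\mathbb E\Big(y^TYy-\sum_iy_iY_{ii}\Big)=\ell(\ell-1)\,\xi^TY\xi.$$
Thus $\mathcal P_\ell\subset\mathcal{COP}$, and Theorem 1(i) gives the lower bound.

Next, take $Y=T(M_*)+\varepsilon I$ with $\varepsilon=\gamma_*^2d/(\ell-d)$. For every $y$ in the definition of $\mathcal P_\ell$, Lemma 2 gives
$$y^TYy\ge\varepsilon\ell^2/d=\ell(\gamma_*^2+\varepsilon)\ge\sum_iy_iY_{ii}.$$
Hence $Y\in\mathcal P_\ell$. This choice adds exactly $\varepsilon I$ to (8). ∎

## VI. Exactness of the Original Condition and a Counterexample

We now determine for which numbers of inputs the term $\mathcal L(R)$ can be omitted.

**Theorem 3.**

*(i) Suppose $m\le2$ or $\|D\|\le\|G\|_{2+}$. Then, with $a=N^{3/4}$,*
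$$\bar\gamma(F_{a,N})^2-\|G\|_{2+}^2=O(N^{-1/4}).$$
*The error is $O(N^{-1/2})$ if in addition $D^TCB$ is symmetric. In particular, this faster rate holds whenever $m=1$ or $D=0$. The constants depend on $G$.*

*(ii) For every $m\ge3$, there is a system with three states and $m$ inputs such that $\|G\|_{2+}^2\le11$, whereas $\bar\gamma(G_p)^2\ge11+\frac1{38}$ for every positive filter $G_p$.*

Part (i) is proved in the Appendix.

*Proof of Theorem 3(ii).* It suffices to treat $m=3$, since unused inputs can be appended. For $v\in\mathbb R^3$, write $v_\pm=v_2\pm v_3$. Then $|v|^2=v_1^2+(v_+^2+v_-^2)/2$, and $v\ge0$ means $v_1\ge0$ and $v_+\ge|v_-|$. Define $\Phi,\Gamma\in\mathbb S^3$ and a convex function $h$ by
$$\begin{aligned}
f(v)&=v^T\Phi v=v_1^2+v_-^2+2v_1v_+,\\
g(v)&=v^T\Gamma v=v_1^2+\tfrac{11}4v_-^2-4(v_1-v_+)^2,\\
h(v)&=(|v_1|+|v_-|)^2.
\end{aligned}$$
On the nonnegative orthant we have $g\le h\le f$, because there
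$$f-h=2v_1(v_+-|v_-|),\qquad h-g=2|v_-|(v_+-|v_-|)+\big(\tfrac12|v_-|+2(v_1-v_+)\big)^2.$$
The two forms
$$\begin{aligned}
11|v|^2-f&=10v_1^2-2v_1v_++\tfrac{11}2v_+^2+\tfrac92v_-^2,\\
11|v|^2-f+g&=7v_1^2+6v_1v_++\tfrac32v_+^2+\tfrac{29}4v_-^2
\end{aligned}$$
are positive definite. We can therefore define $G$ by
$$\dot x=-x+w,\qquad z=\begin{bmatrix}(11I-\Phi)^{1/2}(w-x)\\ (11I-\Phi+\Gamma)^{1/2}x\end{bmatrix}.$$

*The true norm.* Since $G(j\omega)^*G(j\omega)=11I-\Phi+\Gamma/(1+\omega^2)$, we have
$$\|z\|_2^2=11\|w\|_2^2-\int f(w)\,dt+\int g(x)\,dt.$$
For $w\in L_{2+}$, the state $x(t)=\int_0^\infty e^{-\tau}w(t-\tau)\,d\tau$ is nonnegative and is an average of shifts of $w$. Jensen's inequality gives
$$\int g(x)\,dt\le\int h(x)\,dt\le\int h(w)\,dt\le\int f(w)\,dt.$$
Thus $\gamma_*^2\le11$.

*The certified bound.* Consider the following random pair of nonnegative vectors $(v,w)$.

| Probability | $(v_1,v_+,v_-)$ | $(w_1,w_+,w_-)$ |
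|---|---|---|
| $2/3$ | $(1,1,0)$ | $(3/2,0,0)$ |
| $1/6$ | $(1,1,1)$ | $(0,3,1)$ |
| $1/6$ | $(1,1,-1)$ | $(0,3,-1)$ |

Direct calculation gives
$$\mathbb E(w-v)v^T=0,\quad \mathbb Ef(w)=\tfrac{11}6,\quad \mathbb Eg(v)=\tfrac{23}{12},\quad \mathbb E|w|^2=\tfrac{19}6.\tag{11}$$

Suppose (2) holds for some positive filter with $\Pi=Q\in\mathcal{COP}$. Set
$$x=v,\qquad x_p=-A_p^{-1}B_pv=\int_0^\infty e^{A_pt}B_pv\,dt\ge0,\qquad x_a=[x^T\ x_p^T]^T.$$
Then $A_ax_a+B_aw=B_a(w-v)$ and $z_p^TQz_p\ge0$. Evaluating (2) at $(x_a,w)$ gives
$$2x_a^TPB_a(w-v)+|z|^2\le\gamma^2|w|^2.$$
Since $x_a$ is linear in $v$, the first term has mean zero by (11). Also by (11),
$$\mathbb E|z|^2=11\,\mathbb E|w|^2-\mathbb Ef(w)+\mathbb Eg(v)=11\,\mathbb E|w|^2+\tfrac1{12}.$$
Hence $\gamma^2\ge11+\frac1{12}\cdot\frac6{19}=11+\frac1{38}$. ∎

**Remark 2.** For this system, Theorem 1 certifies every $\gamma^2>11$ with a finite chain. The new condition is therefore strictly stronger than [1, Theorem 1], even when the latter may use arbitrary positive filters and the full copositive cone.

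## VII. Conclusion and Future Works

Poisson sampling turns the positive-filter condition into a characterization of strict $L_{2+}$ induced norm bounds for all stable finite-dimensional LTI systems. It yields an explicit error estimate and a convergent sequence of SDPs. Without the new multiplier, exactness holds for at most two inputs and can fail for three.

The worst-case system in Theorem 2(ii) depends on $N$, so faster convergence for a fixed system is not excluded. The SDPs of Corollary 1 have exponentially many linear constraints, and we have not tested them numerically. Finding smaller inner approximations that work well with $\mathcal L(R)$ is a natural next step.

## Appendix: Proof of Theorem 3(i)

*Step 1: There is an admissible $M\succeq0$ with $M_*-M\ge0$.*

If $M_*\succeq0$, which is equivalent to $\|D\|\le\gamma_*$, take $M=M_*$. In general, the pulse $w=v\mathbf 1_{[0,\varepsilon]}$ gives $q_{M_*}(w)=\varepsilon v^TM_*v+O(\varepsilon^2)$. Thus $M_*$ is copositive, which settles $m=1$.

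Suppose $m=2$ and $M_*\not\succeq0$. By copositivity, the diagonal entries $m_1,m_2$ of $M_*$ are nonnegative, and its off-diagonal entry exceeds $\sqrt{m_1m_2}$. Let $M\succeq0$ be obtained by lowering that entry to $\sqrt{m_1m_2}$.

To verify admissibility, take a nonnegative step function $v$ of bounded support. On each step, with value $(v_1,v_2)$, choose $\lambda\in(0,1)$ and divide the step into $r$ equal cells. Let $w_r$ equal $(v_1/\lambda,0)$ on the first fraction $\lambda$ of each cell, and $(0,v_2/(1-\lambda))$ on the rest.

As $r\to\infty$, the signals $w_r$ converge weakly to $v$ on a fixed bounded interval. Convolution with $K$ is compact there, so the double integral in $q_{M_*}(w_r)$ converges to the one for $v$. On each step, the mean of $w_r^TM_*w_r$ is
$$m_1v_1^2/\lambda+m_2v_2^2/(1-\lambda).$$
Its infimum over $\lambda$ is $(\sqrt{m_1}v_1+\sqrt{m_2}v_2)^2=v^TMv$. Letting $r\to\infty$ in $q_{M_*}(w_r)\ge0$, and then taking these infima, proves $q_M(v)\ge0$.

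*Step 2: Construction of the multiplier.*

Take
$$Q=WT(M)W+S_0^T(M_*-M)S_0,$$
which is copositive by Lemma 2. Put $\rho=|\varphi|^2$ and $b_k=\sum_{l\ge0}\chi_l\chi_{l+k}\rho^l$. Block $i$ of $z_p$ is $u_{N-i}$, and $\chi_i=\chi_{N-i}$. Hence the left side of (3) with $\Pi=Q$ equals
$$\gamma_*^2I-(1-b_0)M+\mathrm{He}\,E,\qquad E:=\Psi(j\omega)-\sum_{k\ge0}b_kK_k\varphi^k.$$
Since $(1-b_0)M\succeq0$, it remains to bound $\mathrm{He}\,E$ uniformly in $\omega$.

Write $b_k=b_0+k(b_1-b_0)+\eta_k$. By (9) and its derivative,
$$E=(1-b_0)\Psi(j\omega)+b_0\big(\Psi(j\omega)-\Psi(\sigma)\big)+(b_1-b_0)a\varphi\Psi'(\sigma)-\sum_k\eta_kK_k\varphi^k.\tag{12}$$

*Step 3: Estimates of the four terms in (12).*

For the first term, $0\le1-b_0\le1-\rho^N\le\min\{1,N\omega^2/a^2\}$. Since $\omega\Psi(j\omega)$ is bounded, this term is $O(\sqrt N/a)$. If $D^TCB$ is symmetric, then so is $K(0)$, and $\omega^2\,\mathrm{He}\,\Psi(j\omega)$ is bounded. Its contribution to $\mathrm{He}\,E$ is then $O(N/a^2)$.

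The second term has norm at most $\kappa/a$ by (10).

For the third term, expansion gives
$$2(b_0-b_1)=\chi_0^2+\sum_{l\ge0}(\chi_l-\chi_{l+1})^2\rho^l-(1-\rho)\sum_{l\ge0}\chi_{l+1}^2\rho^l.$$
Using (7) and $1-\rho=|\sigma|^2/a^2$, we get $2|b_1-b_0|\le\theta^2+|\sigma|^2/a^2$. Since $\|\Psi'(\sigma)\|\le\mu_1$ and $\|\sigma^2\Psi'(\sigma)\|\le\kappa$, the third term has norm at most $(\theta^2a\mu_1+\kappa/a)/2$.

For the fourth term, note that for $i\ge1$ the difference $\chi_{i+1}-2\chi_i+\chi_{i-1}$ equals $-2(1-\cos\theta)\chi_i$, except at $i=N+1$, where it equals $\chi_N$. Hence, for $k\ge1$,
$$|b_{k+1}-2b_k+b_{k-1}|\le\theta^2+\chi_N\max_l\chi_l\le2\theta^2.$$
Summing twice gives $|\eta_k|\le\theta^2k(k-1)$. Since $\sum_kk(k-1)p_k(t)=a^2t^2$, the fourth term has norm at most $\theta^2a^2\mu_2$.

With $a=N^{3/4}$, these estimates give $\|\mathrm{He}\,E\|=O(N^{-1/4})$, and $O(N^{-1/2})$ when $D^TCB$ is symmetric. Proposition 2 completes the proof. ∎
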